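\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{Monotone Adaptive Control of MIMO Systems with Unknown Control Matrix and No Excitation: The Role of the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with state feedback model reference adaptive control of noise-free linear plants with $n$ states and $m$ inputs, which satisfy the matching conditions and are otherwise unknown. We ask in which norms the error of the controller parameters can be kept non-increasing by a law that must track every bounded piecewise $C^1$ reference, exciting or not. For a stable controllable reference model with an input matrix of full column rank, it is proved that: 1) element-wise monotonicity is incompatible with this task, and even with boundedness; 2) for $m\ge2$, no such law is monotone in the Frobenius norm, with or without left and right weights; 3) for $m\ge2$, an explicit and arbitrarily small quadratic perturbation of the Frobenius norm does admit such a law, and for $m\ge3$ so does almost every quadratic norm; 4) for $m=1$, the suitable quadratic norms are described by one equation and one positivity condition. Hence a suitable quadratic norm exists if and only if $n\ge2$. For $n=1$ a polyhedral norm is found. The law built for quadratic norms relies on exact rank tests. It adds no dither, moves the gains along at most $n+m$ segments, and makes the tracking error converge exponentially.
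\end{abstract}

\begin{keyword}
adaptive control, MIMO systems, unknown control matrix, monotonicity, finite excitation, fundamental limitations.
\end{keyword}

\end{frontmatter}

\section{Introduction}
When the control matrix $B$ is known, Model Reference Adaptive Control (MRAC) with a normalized gradient estimator gives two guarantees that need no excitation \citep{IS}. The tracking error tends to zero, and a quadratic norm of the parameter error never grows. The norm is set by the adaptive gain and can be chosen freely. In this paper we study what remains of these two guarantees when $B$ is unknown.

Stabilization alone is possible by a search over the gains \citep{Nu,Ma}, in which they need not approach their ideal values. Certainty equivalence schemes have to avoid singular estimates. This has been done without excitation by modifying the estimates before they are used in the controller \citep{LZ,MB}. These modifications are not designed to keep the error of the applied gains monotone.

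Dynamic regressor extension and mixing (DREM) makes the error of every single parameter monotone \citep{ABOP}. This was used in \citep{GON,OGBN} to weaken the assumptions on the high-frequency gain. The closest work is \citep{GL}, where a MIMO plant with unknown matrices is controlled with element-wise monotone gains. Tracking is guaranteed there under finite excitation (FE), and the gains stay frozen until FE occurs. In \citep{GLs} the excitation condition is weakened, but $B$ is known, and the element-wise monotonicity refers to parameters that are indistinguishable from the true ones.

Conditions on the data for convergence of the gains with unknown $B$ are given in \citep{WBW1,WBW2}. The first of these papers, set in discrete time, meets its condition by an auxiliary input. It also shows that the condition amounts to full rank of the data when the input matrix of the reference model has $m$ independent columns.

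So it is natural to ask whether monotonicity and tracking can be guaranteed together with neither excitation nor knowledge of $B$. We have not found this question in the literature. The answer turns out to depend on the norm, and the contribution has three parts: 1) the element-wise sense is shown to be unattainable by any causal law, and so are the conventional trace norms if $m\ge2$; 2) the attainable quadratic norms are characterized for $m=1$ and shown to be generic for $m\ge3$; 3) for every reference model that satisfies Assumption 1 below, a norm and a law are constructed that give monotonicity and exponential tracking for all bounded piecewise $C^1$ references.

Several ingredients are borrowed. The regression is the input error form \citep{SB}, also known as the virtual reference \citep{CLS}. Control based on orthogonal projection onto the parameters that agree with the data is studied in \citep{Po}. It is well known that a Fej\'er monotone sequence has a constant projection onto an affine target set \citep{BC}. Raising the rank of the data step by step is the idea of online experiment design \citep{vW}.

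Section 2 states the problem. Section 3 introduces the obstruction and the adaptive law. Section 4 contains the theorems, and Section 5 gives examples.

\textbf{\emph{Notation.}} $(x,v)$ is the column formed of $x$ and $v$, $\mathfrak e_i$ is a coordinate vector, and $(.)^+$ is the pseudoinverse. A matrix $Z\in\R^{m\times(n+m)}$ is split as $[Z_x\;\,Z_r]$ with square $Z_r$. We write $\langle Z,Z'\rangle={\rm tr}(Z\T Z')$, and $\|.\|_F$ is the corresponding norm. Piecewise continuous signals are right-continuous, have finite one-sided limits, and have finitely many jumps on bounded intervals. For piecewise $C^1$ signals the same also holds for the right derivative.

\textbf{\emph{Definition 1.}} \emph{A signal $\Phi$ is finitely exciting $(\Phi\in{\rm FE})$ over $[0,t_e]$ if $\int_0^{t_e}\Phi\Phi\T d\tau$ is positive definite.}

\section{Problem Statement}
Consider a plant with measured state and a reference model:
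\begin{gather}
\dot x=Ax+Bu,\quad x\in\R^n,\; u\in\R^m,\label{plant}\\
\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\quad r\in\R^m.\label{model}
\end{gather}
Throughout, a \emph{reference} is a bounded piecewise $C^1$ signal $r$, and $e_{ref}=x-x_{ref}$.

\textbf{\emph{Assumption 1.}} \emph{$A_{ref}$ is Hurwitz, $B_{ref}$ has full column rank, $(A_{ref},B_{ref})$ is controllable, and for some $K_x,K_r$}
\begin{equation}\label{match}
A+BK_x=A_{ref},\qquad BK_r=B_{ref}.
\end{equation}

This assumption is in force in all statements below. It implies $n\ge m$. By \eqref{match}, the plants correspond one-to-one to the matrices $\Theta=[K_x\;\,K_r]$ with $\det K_r\ne0$, and any such $\Theta$ will be called a plant. The control law is
\begin{equation}\label{ctrl}
u=\hat\Theta(t)\omega,\quad \hat\Theta=[\hat K_x\;\,\hat K_r],\quad\omega=(x,r).
\end{equation}
We put $\tilde\Theta=\hat\Theta-\Theta$. The initial gain $\hat\Theta(0)=\hat\Theta_0$ is fixed in advance and always has $\det\hat K_r(0)\ne0$.

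A \emph{record} of a plant is a triple $(x,u,r)$ on $[0,\infty)$ in which $u$ is piecewise continuous, \eqref{plant} holds, and $r$ is a reference. An \emph{adaptive law} is any causal map from records to piecewise continuous signals $\hat\Theta$. It may use the reference model, but not $\Theta$. A \emph{closed-loop solution} is a record that satisfies \eqref{ctrl}.

\textbf{\emph{Definition 2.}} \emph{A law is universal if, for all plants, initial states and references, a closed-loop solution exists and every such solution has $e_{ref}\to0$. It is monotone in a norm $N$ if $N(\tilde\Theta(t))$ is non-increasing on every record of every plant. A norm is admissible if for every $\hat\Theta_0$ some universal law is monotone in it.}

DREM laws are monotone in this sense. For instance, the law of \citep{GL} gives $\dot{\tilde\Theta}=-a(t)\tilde\Theta$ with a scalar $a(t)\ge0$, however the input is produced.

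\textbf{\emph{Goal.}} \emph{Find out whether a universal law can be element-wise monotone, whether the conventional norms are admissible, and whether any norm is.}

\section{Main Result}
The plants that agree with a record are dense in an affine set. A monotone law must not move away from any of them, and this confines its moves to a subspace determined by the norm. The loop is stuck if no move in this subspace changes the control signal. Subsection 3.1 describes the affine set, Subsection 3.2 defines the stuck motions, and Subsection 3.3 builds the law.

\subsection{Parameterization}
Let $v=B_{ref}^+(\dot x-A_{ref}x)$ and $\psi=(x,v)$. By \eqref{match}, the plant equation is equivalent to
\begin{equation}\label{reg}
\dot x=A_{ref}x+B_{ref}v,\qquad u=\Theta\psi.
\end{equation}
So a plant $\Theta+Z$ has the same record as $\Theta$ if and only if $Z\psi\equiv0$.

The derivative $\dot x$ need not be measured. Let a bar denote the filter $1/(p+l)$ with zero initial state, where $p=d/dt$ and $l>0$. Then
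$\bar v=B_{ref}^+(x-e^{-lt}x(0)-l\bar x-A_{ref}\bar x)$. For $\sigma>0$ the following signals are therefore available:
\begin{equation}\label{gram}
\begin{gathered}
\Omega(t)=\int_0^te^{-\sigma\tau}\bar\psi\bar\psi\T d\tau,\\
\Upsilon(t)=\int_0^te^{-\sigma\tau}\bar u\bar\psi\T d\tau=\Theta\Omega(t).
\end{gathered}
\end{equation}

For a subspace $S\subseteq\R^{n+m}$ define
\[
X=\{x:(x,v)\in S\text{ for some }v\},\quad V=\{v:(0,v)\in S\}.
\]
We call $S$ \emph{feasible} if $[A_{ref}\;\,B_{ref}]S\subseteq X$.

\textbf{\emph{Proposition 1.}} \emph{The subspace $S(t)={\rm span}\{\psi(\tau):0\le\tau<t\}$ is feasible and equals the range of $\Omega(t)$. It is the whole space if and only if $\Phi=(x,u)\in{\rm FE}$ over $[0,t]$.}

{\it The proof is given in the Appendix.}

Thus \eqref{gram} determines $S(t)$ and the restriction of $\Theta$ to $S(t)$.

\subsection{Quadratic Norms and Traps}
Every quadratic norm on $\R^{m\times(n+m)}$ comes from an inner product
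\[
\langle Z,Z'\rangle_\G=\langle Z,\G^{-1}Z'\rangle,
\]
where the linear operator $\G$ is self-adjoint and positive definite. It plays the part of the adaptive gain. The conventional choice is
\begin{equation}\label{kron}
\G(Z)=\Gamma_LZ\Gamma,\quad \|Z\|_\G^2={\rm tr}(Z\T\Gamma_L^{-1}Z\Gamma^{-1}),
\end{equation}
with symmetric positive definite $\Gamma_L$ and $\Gamma$.

The $\G$-orthogonal complement of $\{Z:ZS=0\}$ is
\[
\D(S)={\rm span}\{\G(zs\T):z\in\R^m,\;s\in S\}.
\]
Define an $m\times m$ matrix $M(s,\omega)$ by $M(s,\omega)y=\G(y\omega\T)s$. It describes how moves in $\D(S)$ act on the control, because
\begin{equation}\label{pair}
y\T\G(zs\T)\omega=\langle zs\T,\G(y\omega\T)\rangle=z\T M(s,\omega)y.
\end{equation}

\textbf{\emph{Definition 3.}} \emph{A trap for $\G$ consists of matrices $F,F'\in\R^{m\times n}$ and a solution of $\dot x=(A_{ref}+B_{ref}F)x$ such that $x\not\to0$, the signal $r=F'x$ is bounded, and $\psi=(x,Fx)$, $\omega=(x,F'x)$ satisfy}
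\begin{equation}\label{trap}
M(\psi(\tau),\omega(t))=0\quad\forall t,\tau\ge0.
\end{equation}

With several inputs, some input directions may be identified while others are not. The next condition deals with this case. It is void for $m=1$.

\textbf{\emph{Condition R.}} \emph{Let $S$ be feasible with $0<\dim V<m$, let $Y\subset\R^m$ be a subspace of dimension $m-\dim V$, and let $\omega=(x,r)$ with $0\ne x\in X$. Then $M(s,\omega)Y\ne\{0\}$ for some $s\in S$.}

\subsection{Adaptive Law}
Fix $h>0$ and the instants $t_k=h\ln(k+1)$, $k\ge0$. At $t_k$ put $S=S(t_k)$, and let $\Theta^*=[K_x^*\;\,K_r^*]$ be the $\G$-orthogonal projection of $\hat\Theta(t_k)$ onto $\{\Theta':\Theta'\Omega(t_k)=\Upsilon(t_k)\}$. Put
\[
E=\hat\Theta(t_k)-\Theta^*\in\D(S),\qquad U=K_r^*V=K_rV.
\]
A move $D\in\D(S)$ is chosen by three rules.

\emph{Rule 1.} If $\det K_r^*\ne0$, then $D=-E$.

\emph{Rule 2.} If $\det K_r^*=0$ and $\D(S)\omega(t_k)\not\subseteq U$, then $D$ is chosen, in any fixed way, so that
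\begin{equation}\label{rule2}
\begin{gathered}
D\omega(t_k)\notin U,\qquad \langle E+D,D\rangle_\G\le0,\\
\det(\hat K_r(t_k)+D_r)\ne0.
\end{gathered}
\end{equation}

\emph{Rule 3.} Otherwise, $D=0$.

On $[t_k,t_{k+1}]$ the gain is
\begin{equation}\label{law}
\hat\Theta(t)=\hat\Theta(t_k)+\sqrt{\frac{t-t_k}{t_{k+1}-t_k}}\;D.
\end{equation}

The law is well defined. By induction, $\hat K_r(t_k)$ is nonsingular, so $E\ne0$ in Rule 2. Take $D'\in\D(S)$ with $D'\omega(t_k)\notin U$. Then $D=-\mu E+\mu^2D'$ satisfies \eqref{rule2} for all small $\mu>0$.

Rule 2 uses the known part $E$ of the parameter error to obtain new data, while still reducing this error. The square root in \eqref{law} prevents the reference from cancelling the effect of the move.

\section{Stability Analysis and Remarks}
The first theorem shows that freezing of the gains is forced by element-wise monotonicity, even if any fixed overshoot is allowed.

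\textbf{\emph{Theorem 1.}} \emph{Let a law satisfy, for some $C\ge1$ and on every record of every plant,}
\begin{equation}\label{elem}
|\tilde\Theta_{ij}(t)|\le C|\tilde\Theta_{ij}(0)|\quad\forall i,j,t.
\end{equation}
\emph{Let $\eta\T r\equiv0$ for some $\eta\ne0$. Then, for every plant outside a union of $n+m$ hyperplanes and every $x(0)$, there is a closed-loop solution with $\hat\Theta\equiv\hat\Theta_0$. For $r\equiv0$ this solution is unbounded for a nonempty open set of plants and almost all $x(0)$.}

For $m\ge2$ the hypothesis on $r$ covers all constant references. The second theorem gives a necessary condition and a sufficient condition for quadratic norms.

\textbf{\emph{Theorem 2.}} \emph{If $\G$ has a trap, then, whatever $\hat\Theta_0$ is, no universal law is monotone in $\|.\|_\G$. If $\G$ has no trap and satisfies Condition R, then the law \eqref{law} is universal and monotone in $\|.\|_\G$, and on every closed-loop solution:}
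\begin{enumerate}
\item \emph{$\hat\Theta$ is continuous and makes at most $n+m$ nonzero moves;}
\item \emph{$x$ and $u$ are bounded, and $e_{ref}\to0$ exponentially;}
\item \emph{if $\Phi\in{\rm FE}$ over $[0,t_k]$, then $\hat\Theta(t)=\Theta$ for $t\ge t_{k+1}$; if this holds with $k=1$, then every $|\tilde\Theta_{ij}|$ is non-increasing.}
\end{enumerate}

The third theorem applies these conditions. For $m=1$ every $\G$ has the form $\G(Z)=Z\Gamma$, and we write
\[
\Gamma=\begin{bmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{12}\T&\Gamma_{22}\end{bmatrix},\quad
g(\lambda)=(\lambda I-A_{ref})^{-1}B_{ref},
\]
with scalar $\Gamma_{22}$. For $m\ge2$ and $0<\varepsilon<1$ let $L={\rm diag}\{1+\varepsilon,1,\dots,1\}$ and
\begin{equation}\label{geps}
\G_\varepsilon(Z)=\big[LZ_x\quad Z_r+\varepsilon({\rm tr}(Z_r)I-Z_r\T)\big].
\end{equation}

\textbf{\emph{Theorem 3.}} \emph{Under Assumption 1:}
\begin{enumerate}
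\item \emph{For $m=1$, a quadratic norm is admissible if and only if}
\begin{equation}\label{siso}
\begin{gathered}
\Gamma_{12}\T g(0)+\Gamma_{22}=0,\\
g\T(\lambda)\big(\Gamma_{11}g(\lambda)+\Gamma_{12}\big)>0\quad\forall\lambda>0.
\end{gathered}
\end{equation}
\emph{Such a $\Gamma>0$ exists if and only if $n\ge2$.}
\item \emph{For $m\ge2$, every operator \eqref{kron} has a trap with a sinusoidal reference, so its norm is not admissible.}
\item \emph{For $m\ge2$, the operator \eqref{geps} is positive definite, has no trap and satisfies Condition R, so its norm is admissible.}
\item \emph{For $m\ge3$, every positive definite $\G$ outside a set of Lebesgue measure zero has no trap and satisfies Condition R, so its norm is admissible.}
\item \emph{For $n=m=1$, the norm $\max\{|g(0)Z_x+Z_r|,\,|Z_r|\}$ is admissible, with exponential convergence of $e_{ref}$.}
\end{enumerate}

\textbf{\emph{Corollary 1.}} \emph{Under Assumption 1 an admissible norm always exists. It can be chosen quadratic if and only if $n\ge2$. For $m\ge2$ and $C\ge1$, a universal law that satisfies}
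\[
\|\tilde\Theta(t_a)\|_F\le C\|\tilde\Theta(t_b)\|_F\quad\forall t_a\ge t_b
\]
\emph{on all records exists if and only if $C>1$.}

{\it The proofs are given in the Appendix.}

\textbf{\emph{Remark 1.}} \emph{The two obstructions differ in size. Theorem 1 describes a failure on an open set of plants. A trap needs a particular initial state and reference, so it excludes a global guarantee but does not show that failure is typical.}

\textbf{\emph{Remark 2.}} \emph{The requirement $\det\hat K_r(0)\ne0$ cannot be dropped. Let $r\ne0$ be a constant vector in $\ker\hat K_r(0)$. The record $(0,0,r)$ belongs to all plants, including those arbitrarily close to $\hat\Theta_0$. A monotone law cannot move on it. So it is a closed-loop solution, and $e_{ref}\not\to0$.}

\textbf{\emph{Remark 3.}} \emph{The law \eqref{law} serves to prove existence. It tests ranks exactly, its grid becomes arbitrarily fine, and its derivative is unbounded at the start of each move. The constants in the exponential estimate depend on the solution. No robustness to noise is claimed.}

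\section{Examples}
Both examples are computed exactly.

\emph{Two inputs.} Let $n=m=2$ and
\[
\dot x=-x-u,\qquad \dot x_{ref}=-x_{ref}+r,
\]
so that $\Theta=[0\;\,-I]$. Take $\hat\Theta_0=[0\;\,I]$, $r\equiv\mathfrak e_1$ and $x(0)=-\mathfrak e_1$. With frozen gains the plant is at rest, $\psi=-(\mathfrak e_1,\mathfrak e_1)$ and $\omega=(-\mathfrak e_1,\mathfrak e_1)$. These vectors are orthogonal, so this is a trap for the Frobenius norm. Every law that is monotone in this norm has a closed-loop solution with $e_{ref}\to-2\mathfrak e_1$.

Now apply \eqref{law} with $\G_\varepsilon$ and $\varepsilon=1/4$. At $t_1$, Rule 1 moves the gains to
\[
\hat K_x={\rm diag}\{-\tfrac{10}{9},0\},\quad \hat K_r={\rm diag}\{\tfrac19,\tfrac79\}.
\]
Here $D\omega=\frac29\mathfrak e_1$, so the state leaves its equilibrium along the first axis, and $S(t_2)$ is spanned by $(\mathfrak e_1,0)$ and $(0,\mathfrak e_1)$. The second and last move gives
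\[
\hat K_x=0,\quad \hat K_r={\rm diag}\{-1,\tfrac12\}.
\]
From $t_3$ on, $\dot e_{ref}=-e_{ref}$, although FE never holds. The values of $\|\tilde\Theta\|^2_{\G_\varepsilon}$ at $t_1,t_2,t_3$ are $32/5$, $208/45$ and $12/5$. The first entry of $\hat K_x$ starts at its true value, leaves it and returns, which \eqref{elem} would forbid.

\emph{One input.} Let
\[
A_{ref}=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\;
B_{ref}=\begin{bmatrix}0\\1\end{bmatrix},\;
\Gamma=\begin{bmatrix}\kappa&0&-1\\0&\kappa&0\\-1&0&1\end{bmatrix}.
\]
Then $g(\lambda)=(1,\lambda)/(1+\lambda)^2$. The equation in \eqref{siso} holds, and the inequality reads $\kappa(1+\lambda^2)>(1+\lambda)^2$. So $\Gamma$ defines a norm for $\kappa>1$, and this norm is admissible exactly for $\kappa>2$.

\section{Conclusion}
For noise-free matched plants with an unknown control matrix, tracking of all bounded piecewise $C^1$ references can be combined with a non-increasing parameter error, but the norm has to be designed. Element-wise monotonicity is never attainable. With several inputs the conventional trace norms fail too, while arbitrarily small perturbations of the Frobenius norm succeed.

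For $m\ge2$ a description of all admissible quadratic norms remains open, since Condition R has not been shown to be necessary. Laws with a bounded adaptation rate and plants with noise are also left for further study.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix}

{\it Proof of Proposition 1.} For a vector $c$, the equality $c\T\Omega(t)c=0$ means that $c\T\bar\psi=0$ on $[0,t]$. This is equivalent to $c\T\psi=0$ on $[0,t)$, so the range of $\Omega(t)$ is $S(t)$. Since $x(\tau)\in X$ for $\tau<t$, the right derivative $[A_{ref}\;\,B_{ref}]\psi(\tau)$ also lies in $X$. Hence $S(t)$ is feasible. Finally, $\Phi=(x,K_xx+K_rv)$ is an invertible linear image of $\psi$. Q.E.D.

{\it Proof of Theorem 1.} Consider the record produced by the fixed controller $u=\hat\Theta_0\omega$, and put
\[
\zeta\T=\eta\T\hat K_r^{-1}(0)\,[K_x-\hat K_x(0)\quad K_r].
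\]
By \eqref{reg}, $\zeta\T\psi=\eta\T r=0$. Each $\zeta_j$ is a nonconstant affine function of $\Theta$. We exclude the $n+m$ hyperplanes $\zeta_j=0$.

Fix $i,j,t$. For all but finitely many $\mu\in\R$, the matrix $\Theta+\mu\mathfrak e_i\zeta\T$ is a plant with the same record. So \eqref{elem} gives
\[
|\tilde\Theta_{ij}(t)-\mu\zeta_j|\le C|\tilde\Theta_{ij}(0)-\mu\zeta_j|.
\]
By continuity this holds for all $\mu$. The choice $\mu=\tilde\Theta_{ij}(0)/\zeta_j$ gives $\hat\Theta_{ij}(t)=\hat\Theta_{ij}(0)$. Thus the law returns $\hat\Theta_0$ on this record, and the record is a closed-loop solution.

For $r\equiv0$ it satisfies $\dot x=(A_{ref}+B_{ref}F)x$ with $F=K_r^{-1}(\hat K_x(0)-K_x)$. Every $F$ arises from some plant. For $F$ near $\kappa B_{ref}\T$ with large $\kappa$, the state matrix has positive trace, so almost all solutions are unbounded. Q.E.D.

\textbf{\emph{Lemma 1.}} \emph{On a closed-loop solution, let $\hat\Theta$ be constant for $t\ge T$ with $\det\hat K_r\ne0$. Let either (i) $\tilde\Theta\psi=0$ for $t\ge T$, or (ii) $x\to0$ exponentially. Then $e_{ref}\to0$ exponentially.}

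{\it Proof.} In case (i), $\hat\Theta\psi=u=\hat\Theta\omega$. So $v=r$ and $\dot e_{ref}=A_{ref}e_{ref}$. In case (ii), for $t\ge T$,
\[
r=\hat K_r^{-1}(\Theta\psi-\hat K_xx)=C_1x+C_2\dot x
\]
with constant $C_1,C_2$. Then $w=x_{ref}-B_{ref}C_2x$ satisfies
\[
\dot w=A_{ref}w+(A_{ref}B_{ref}C_2+B_{ref}C_1)x.
\]
So $w$, $x_{ref}$ and $e_{ref}$ decay exponentially. Q.E.D.

{\it Proof of Theorem 2. Necessity.} Take a trap and any plant with $\Theta\psi\equiv\hat\Theta_0\omega$, for example
\[
\Theta=[\hat K_x(0)+\hat K_r(0)F'-F\quad I].
\]
With $u=\hat\Theta_0\omega$, the triple $(x,u,r)$ is a record of this plant. Apply a monotone law to it. Fix $t$ and $y\in\R^m$, and put $D=\hat\Theta(t)-\hat\Theta_0$ and $Z=\G(y\omega\T(t))$.

By \eqref{trap}, $Z\psi\equiv0$. So for all but finitely many $\mu$ the matrix $\Theta+\mu Z$ is a plant with the same record, and
\[
\|\tilde\Theta(0)+D-\mu Z\|_\G^2-\|\tilde\Theta(0)-\mu Z\|_\G^2\le0.
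\]
The left side is affine in $\mu$ with slope $-2\langle D,Z\rangle_\G=-2y\T D\omega(t)$. The slope must vanish for all $y$. Hence $\hat\Theta(t)\omega(t)=u(t)$, and the record is a closed-loop solution.

Fix $y\ne0$. The quadratic form $Q(w)=\langle yw\T,\G(yw\T)\rangle$ is positive definite. By \eqref{pair} and \eqref{trap}, $Q(\omega-\psi)=Q(\omega)+Q(\psi)$. Therefore $\|r-v\|\ge c\|x\|$ for some $c>0$.

The pair $(x,x_{ref})$ solves an autonomous linear system, so $e_{ref}$ is a quasi-polynomial. If it tended to zero, so would $\dot e_{ref}$, and also $B_{ref}(v-r)=\dot e_{ref}-A_{ref}e_{ref}$. This would give $x\to0$, contrary to Definition 3. So the law is not universal.

{\it Sufficiency.} On $[t_k,t_{k+1}]$ the gain is continuous and is fixed by the record up to $t_k$. So the closed loop is a linear equation on each interval, and it has a unique solution on $[0,\infty)$.

{\it Step 1: monotonicity.} On any record and for $t\in[t_k,t_{k+1}]$,
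\[
\tilde\Theta=(\Theta^*-\Theta)+(E+\rho D),
\]
where $\rho$ increases from 0 to 1. The first term vanishes on $S$ and the second lies in $\D(S)$, so they are $\G$-orthogonal. All three rules give $\langle E+D,D\rangle_\G\le0$. Hence
\[
\tfrac{d}{d\rho}\|\tilde\Theta\|_\G^2=2\langle E+\rho D,D\rangle_\G\le2\langle E+D,D\rangle_\G\le0.
\]

{\it Step 2: in closed loop, Rule 2 enlarges $S$.} Suppose it is used at $t_k$ and $S(t_{k+1})=S$. Choose $y\perp U$ with $y\T D\omega(t_k)\ne0$. The functional $s\mapsto y\T\Theta s$ vanishes on $\{0\}\times V$, so on $S$ it depends only on the first component. Thus $y\T u=c\T x$ on $[t_k,t_{k+1})$ for some $c$, and
\[
y\T(u(t)-u(t_k))=O(t-t_k),\quad t\downarrow t_k.
\]
On the other hand, $\omega(t)-\omega(t_k)=O(t-t_k)$, because $r$ is piecewise $C^1$. By \eqref{ctrl} and \eqref{law} the same difference equals
\[
\sqrt{\frac{t-t_k}{t_{k+1}-t_k}}\;y\T D\omega(t_k)+O(t-t_k).
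\]
This is a contradiction.

{\it Step 3: the number of moves.} While $S(t_k)$ stays the same, so does $\Theta^*$, since the moves lie in $\D(S)$. After Rule 1 we have $E=0$, and after Rule 2 the subspace changes. So each value of $S$ gives at most one nonzero move, and $S=\{0\}$ gives none. The subspaces are nested, which proves item 1.

If $\Phi\in{\rm FE}$ over $[0,t_k]$, then $\Theta^*=\Theta$ from $t_k$ on, and Rule 1 applies. For $k=1$ the whole path is the segment from $\hat\Theta_0$ to $\Theta$. This proves item 3.

{\it Step 4: tracking.} From some instant $T$ on, $S$, $\Theta^*$ and $\hat\Theta$ are constant, $\hat K_r$ is nonsingular, and $\psi(t)\in S$. If $\det K_r^*\ne0$, then $\hat\Theta=\Theta^*$ and Lemma 1(i) applies.

Let $\det K_r^*=0$. Then $V\ne\R^m$, since $K_r^*=K_r$ on $V$. By Step 2, only Rule 3 is used after $T$. Put $Y=U^\perp$, so that $\dim Y=m-\dim V$. By \eqref{pair},
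\begin{equation}\label{stuck}
M(s,\omega(t_k))Y=\{0\}\quad\forall s\in S,\;t_k\ge T.
\end{equation}
We show that $x\to0$ exponentially. There are two cases.

First, let $V\ne\{0\}$. Condition R and \eqref{stuck} give $x(t_k)=0$ for $t_k\ge T$. The gain is constant and $r$ is bounded, so $\|\dot x\|\le c(\|x\|+1)$. By Gronwall's inequality, $\|x(t)\|\le c'(t_{k+1}-t_k)$ on $[t_k,t_{k+1}]$, with $c'$ independent of $k$. The claim follows from
\[
t_{k+1}-t_k\le\frac{h}{k+1}\le2he^{-t_{k+1}/h}.
\]

Second, let $V=\{0\}$, so that $Y=\R^m$. Then $S$ is a graph over $X$, so $v=Fx$ for a constant $F$. For $t\ge T$ we have $r=F'x$ with $F'=\hat K_r^{-1}(K_x+K_rF-\hat K_x)$. For fixed $s\in S$, each entry of $M(s,\omega(t))$ then solves a linear equation of order $n$ with constant coefficients.

A nonzero solution of such an equation cannot have $n$ zeros in an interval shorter than a constant that depends only on the equation. Indeed, by Rolle's theorem each derivative of order $0,\dots,n-1$ would vanish somewhere in the interval. The largest absolute value of these derivatives there would then be at most half of itself.

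Since $t_{k+1}-t_k\to0$, it follows from \eqref{stuck} that $M(s,\omega(t))=0$ for all $s\in S$ and $t\ge T$. If $x\not\to0$, the motion after $T$ is a trap. Hence $x\to0$, and the decay is exponential because $x$ is a quasi-polynomial.

In both cases Lemma 1(ii) applies. As $x_{ref}$ and $\hat\Theta$ are bounded, so are $x$ and $u$. Q.E.D.

{\it Proof of Theorem 3. Item 1.} Condition R is void, so by Theorem 2 a quadratic norm is admissible exactly when it has no trap. Here $M(\psi,\omega)=\omega\T\Gamma\psi$.

In a trap, let $X$ be the span of the values of $x$, and let $d=\dim X$. The values of $\psi$ and of $\omega$ span two $\Gamma$-orthogonal subspaces of $X\times\R$, each of dimension $d$. So $2d\le d+1$ and $d=1$. Then $x=e^{\lambda t}x(0)$ with $\lambda\ge0$, and $x(0)=g(\lambda)v(0)$. After scaling,
\[
\psi=e^{\lambda t}(g(\lambda),1),\qquad\omega=e^{\lambda t}(g(\lambda),\rho),
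\]
where $\rho=0$ if $\lambda>0$, since $r$ is bounded. Conversely, every $\Gamma$-orthogonal pair of this form is a trap.

Denote the left sides in \eqref{siso} by $\chi$ and $f(\lambda)$. For $\lambda=0$, orthogonality reads $f(0)+\rho\chi=0$. Since $\Gamma>0$, we have $f(0)+\chi>0$. So no such $\rho$ exists exactly when $\chi=0$, and then $f(0)>0$. For $\lambda>0$, orthogonality reads $f(\lambda)=0$. As $f$ is continuous, we obtain \eqref{siso}.

For $n=1$, the function $g$ keeps its sign and tends to zero. The equation $\chi=0$ gives $\Gamma_{12}g(\lambda)<0$. So $f(\lambda)<0$ for large $\lambda$, and \eqref{siso} fails.

For $n\ge2$, the vectors $B_{ref}$ and $g(0)$ are independent by controllability. Take $\Gamma_{22}=1$, and choose $\Gamma_{12}$ with $\Gamma_{12}\T g(0)=-1$ and $\Gamma_{12}\T B_{ref}=1$. Since $\lambda g(\lambda)\to B_{ref}$, we have $\Gamma_{12}\T g(\lambda)>0$ beyond some $\lambda_0$. On $[0,\lambda_0]$ the vector $g$ does not vanish. So $\Gamma_{11}=\kappa I$ with large $\kappa$ gives both $\Gamma>0$ and \eqref{siso}.

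{\it Item 2.} For \eqref{kron}, $M(\psi,\omega)=(\omega\T\Gamma\psi)\Gamma_L$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and let $W=[\mathfrak e_1\;\,\mathfrak e_2]\in\R^{m\times2}$. For $\nu>0$ let $H\in\R^{n\times2}$ solve
\[
A_{ref}H+B_{ref}W=\nu HJ.
\]
Put $\Psi=[H\T\;W\T]\T$ and $P=[0\;\,I]\Gamma\Psi\in\R^{m\times2}$. As $\nu\to\infty$, we have $\nu H\to B_{ref}WJ^{-1}$. Also $P\to\Gamma_{22}W$, where $\Gamma_{22}>0$ is the lower right $m\times m$ block of $\Gamma$. So $H$ and $P$ have rank 2 for large $\nu$. Define
\[
W'=W-P(P\T P)^{-1}\Psi\T\Gamma\Psi.
\]
Then
\[
\Psi\T\Gamma\begin{bmatrix}H\\W'\end{bmatrix}=\Psi\T\Gamma\Psi+P\T(W'-W)=0.
\]
Hence $x=He^{\nu Jt}\mathfrak e_1$, $F=WH^+$ and $F'=W'H^+$ form a trap.

{\it Item 3.} On the block $Z_r$, the operator $\G_\varepsilon$ multiplies skew-symmetric, traceless symmetric and scalar matrices by $1+\varepsilon$, $1-\varepsilon$ and $1+(m-1)\varepsilon$, respectively. So it is self-adjoint with spectrum in $[1-\varepsilon,\,1+(m-1)\varepsilon]$. For $s=(x',v)$ and $\omega=(x,r)$,
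\begin{equation}\label{meps}
M(s,\omega)=(x\T x')L+(r\T v)I+\varepsilon(vr\T-rv\T).
\end{equation}

In a trap, the symmetric part of \eqref{trap} at $\tau=t$ gives $\|x\|^2L+(r\T v)I=0$. As $L$ is not a multiple of $I$, this forces $x\equiv0$. So there are no traps.

Suppose Condition R fails for some $S,Y,\omega$. For nonzero $v\in V$ and $y\in Y$, take $s=(0,v)$ in \eqref{meps}:
\[
(r\T v)y+\varepsilon\big((r\T y)v-(v\T y)r\big)=0.
\]
Multiplication by $y\T$ gives $r\T v=0$. If $r\ne0$, then $r$ and $v$ are independent, so $r\T y=v\T y=0$. Thus ${\rm span}\{r\}$, $V$ and $Y$ are mutually orthogonal in $\R^m$. Their dimensions add up to $m+1$, which is impossible. So $r=0$. Now take $s\in S$ with first component $x$. Then $\|x\|^2LY=\{0\}$, which contradicts $x\ne0$.

{\it Item 4.} All sets below are semialgebraic. We use the following standard facts \citep{BCR}. If the fibers of a semialgebraic map over its image all have dimension $a$, then the dimension of the domain is that of the image plus $a$. Such maps do not increase dimension. A semialgebraic set of positive codimension has measure zero.

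Let $\mathcal F_{d,j}$ be the set of feasible $S$ with $\dim X=d\ge1$ and $\dim V=j<m$. Put $q=m-j$.

A basis of $S\in\mathcal F_{d,0}$ is a matrix $[H\T\;W\T]\T$ with ${\rm rank}\,H=d$ and
\[
A_{ref}H+B_{ref}W-H\Lambda=0
\]
for some $\Lambda\in\R^{d\times d}$. For fixed $\Lambda$, the left side maps the pairs $(H,W)$ onto $\R^{n\times d}$. Indeed, a matrix $C$ orthogonal to the range satisfies $B_{ref}\T C=0$ and $A_{ref}\T C=C\Lambda\T$, so $C=0$ by controllability. The solutions $(H,W,\Lambda)$ therefore form a set of dimension $md+d^2$. Each $S$ has a $d^2$-dimensional set of bases, so $\dim\mathcal F_{d,0}\le md$.

Every $S\in\mathcal F_{d,j}$ has the form $S_0\oplus(\{0\}\times V)$ with $S_0\in\mathcal F_{d,0}$. The subspaces $V$ form a set of dimension $jq$. For a given $S$, the complements $S_0$ form a set of dimension $dj$. Hence
\[
\dim\mathcal F_{d,j}\le md+jq-dj=q(d+j).
\]

Consider triples $(S,Y,\omega)$ with $S\in\mathcal F_{d,j}$, $\dim Y=q$, and nonzero $\omega\in X\times\R^m$ taken up to a factor. They form a set of dimension at most $q(d+j)+qj+d+m-1$. Call $\G$ \emph{bad} for a triple if
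\begin{equation}\label{bad}
\langle zs\T,\G(y\omega\T)\rangle=0\quad\forall z\in\R^m,\;s\in S,\;y\in Y.
\end{equation}
If Condition R fails, then $\G$ is bad for a triple with $j\ge1$. If there is a trap, then $\G$ is bad for a triple with $j=0$, in which $S$ is the span of the values of $\psi$.

For $\omega\in S$, \eqref{bad} contradicts positive definiteness. For $\omega\notin S$, the spans of the matrices $zs\T$ and of the matrices $y\omega\T$ meet only at zero. Then \eqref{bad} consists of $qm(d+j)$ independent linear equations on the self-adjoint operator $\G$. So the bad operators have codimension at least
\[
\delta=q(m-1)d+q(m-2)j-d-m+1.
\]
For $m\ge3$ this number increases with $d$. At $d=1$ it is at least $m-2$ if $q\ge2$, and it equals $(m-1)(m-2)-1$ if $q=1$. Hence $\delta\ge1$ for each of the finitely many pairs $(d,j)$.

{\it Item 5.} Put $g_0=g(0)$, $\alpha=g_0\tilde K_x+\tilde K_r$ and $\beta=\tilde K_r$, where $\tilde\Theta=[\tilde K_x\;\,\tilde K_r]$. The norm of $\tilde\Theta$ is $\max\{|\alpha|,|\beta|\}$. A feasible line is spanned by $s=(g_0,1+c)$ for some $c\in\R$. On this line $\dot x=c|A_{ref}|x$, and $\tilde\Theta s=\alpha+c\beta$ is known from \eqref{gram}.

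The law moves along segments between grid instants. If $\dim S(t_k)=2$, it moves to $\Theta$, which is monotone in every norm. Before that it makes at most one move. This happens at the first $t_k$ with $\dim S(t_k)=1$, and only if
\begin{equation}\label{when}
c=0,\quad\text{or}\quad c>0\;\text{ and }\;\hat K_xg_0=\Theta s.
\end{equation}
The move brings $\tilde\Theta s$ to zero. It changes only $\alpha$ if $c\le1$, and only $\beta$ if $c>1$. At its end, the norm equals the absolute value of the unchanged coordinate. This is the minimum over the segment, so the move is monotone by convexity.

If $\dim S$ reaches 2, Lemma 1(i) applies. Suppose it does not. If $S$ remains zero or $c<0$, the gain stays at $\hat\Theta_0$ and Lemma 1(ii) applies. If $c=0$, the move does not change $\hat K_r$, and Lemma 1(i) applies.

Finally, let $c>0$. If \eqref{when} holds, then $\tilde\Theta s=\hat K_r(1+c)\ne0$ before the move. So the move is nonzero, and it changes $g_0\tilde K_x=\alpha-\beta$. Hence the final gain has $\hat K_xg_0\ne\Theta s$, whether or not a move was made. By \eqref{reg} and \eqref{ctrl},
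\[
\hat K_rr=(\Theta s-\hat K_xg_0)\,x/g_0.
\]
The right side grows exponentially and the left side is bounded. So this case cannot occur. Q.E.D.

{\it Proof of Corollary 1.} The first two statements follow from items 1, 3 and 5 of Theorem 3, since $n\ge m$. Item 2 excludes $C=1$. By the spectral bounds in the proof of item 3, the law \eqref{law} with $\G_\varepsilon$ satisfies the required inequality with
\[
C=\sqrt{\frac{1+(m-1)\varepsilon}{1-\varepsilon}},
\]
and this tends to 1 as $\varepsilon\to0$. Q.E.D.

\end{document}
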